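\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\term}[1]{\emph{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\sign}{\operatorname{sign}}

\title{A Linear Gap Between Minimum Degree and\\ VC Dimension for Maximum Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concept class of VC dimension $d$ always has a vertex of degree at most $2d$
in its one-inclusion graph. The Min-Peeling Conjecture of Kuzmin \& Warmuth
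predicted a vertex of degree $d$ when the class is maximum, and an example of
Hall exceeds this prediction by one. This paper determines the order of the
largest possible excess. For all $n\geq d$ we construct a $d$-maximum class in
the $n$-cube with minimum degree at least $d+\min\{d,n-d\}/756-12$, while no
class of VC dimension $d$ can exceed $d+\min\{d,n-d\}$. The classes are
represented by simple arrangements of Piecewise-Linear (PL) hyperplanes in
$\R^d$. They come from uniform oriented matroids of rank $r$ in which, for
large $r$, \emph{every} tope has more than $1.01r$ facets. Thus the simplex
conjecture of Las Vergnas fails by a constant factor even in general position.
A corollary is that a $d$-maximum class can differ from every other one in
$2^{\Omega(d)}$ concepts, so that neither corner-peeling nor Pachner moves can
be repaired by allowing steps of subexponential size. The construction
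interleaves many copies of Hall's arrangement, in such a way that the excess
facets of any cell control the boundary of a set in an expander.
\end{abstract}

\section{Introduction}

A concept class is \term{maximum} when it meets Sauer's Lemma with equality.
The basic example is the set of cells of a simple hyperplane arrangement in
$\R^d$, and much of the work on compressing maximum classes has been guided by
this picture. A cell is a concept, and its facets are the edges at that concept
in the one-inclusion graph. This paper asks how few facets the simplest cell
must have.

The question arose from the Sample Compression Conjecture of \citet{LW86}.
\citet{KW07} proposed to compress a $d$-maximum class by \term{Min-Peeling},
which repeatedly deletes a vertex of least degree, and they conjectured that
the degree of the deleted vertex never exceeds $d$. The density bound of
\citet{HLW94} guarantees degree at most $2d$. For classes that are not maximum,
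\citet{RBR09} showed that the minimum degree can exceed $d$ by any constant.

\citet{RR12} took a geometric approach. They peeled the classes of Euclidean
and Hyperbolic arrangements by sweeping, represented maximum classes by
Piecewise-Linear (PL) arrangements, and singled out the classes of simple PL
arrangements in $\R^d$ as those whose cubical complexes are $d$-balls. They
also argued, using cubical \term{Pachner moves}, that every PL arrangement can
be swept. This last claim is false. \citet{CCMW22} observed that an arrangement
of twelve PL planes in $\R^3$ due to \citet{H04} gives a $3$-maximum class with
no vertex of degree three. Products of this class have minimum degree $4d/3$,
but they are far from maximum. To our knowledge no published $d$-maximum class
has minimum degree above $d+1$, which left room for the geometric picture to be
correct up to lower order terms.

The same problem is older in the theory of oriented matroids. Every essential
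real arrangement of rank $r$ has a cell with exactly $r$ facets~\citep{S79},
and \citet{LV80} conjectured that this holds for PL arrangements too.
\citet{RG93} found an arrangement with one hyperplane that bounds no such cell,
and Hall's example is a smaller one of the same kind. Recently \citet{GK26}
disproved the conjecture by gluing copies of Hall's example along the special
hyperplane, obtaining at least $r+\lfloor(r-1)/3\rfloor-1$ facets in every
cell. Their arrangements are highly degenerate, and they ask whether even $r+1$
facets can be forced in general position~\citep[Question~1.4]{GK26}. General
position is the case that corresponds to maximum classes.

In this paper we show that the excess of the minimum degree over $d$ can be
linear in $\min\{d,n-d\}$, for $d$-maximum classes in the $n$-cube
(Theorem~\ref{thm:main}). This is optimal up to constants for every $d$ and
$n$, and it is achieved by simple PL arrangements in $\R^d$. In particular the
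answer to the question of Gu \& Knauer is yes, with linearly many facets to
spare.

The size of the excess matters. An excess of two already rules out corners and
Pachner moves, each of which removes a single concept. We show that a linear
excess rules out all steps of subexponential size: to pass from one of our
classes to another maximum class, or to a proper ample subclass, one must
discard exponentially many concepts (Corollary~\ref{cor:isolated}).

We follow Gu \& Knauer in using many copies of Hall's example, which is our
only input beyond standard facts. The difficulty lies in general position. In a
product, every vertex of the arrangement lies on exactly three planes of each
copy, and so every copy contributes an extra facet. In a simple arrangement any
$d$ hyperplanes meet, so a vertex may use all twelve planes of some copies and
none of the others, and then Hall's example contributes nothing. We deal with
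such vertices by an operation that we call \term{interleaving}. It is related
to the union of oriented matroids of \citet{LW81}, but it lets the position of
a copy among the others depend on how many of its planes are in use. We give
each copy two positions, and match these by an expanding permutation. We
conclude with some open problems, including that of the best constant, which we
do not determine.

\section{Background}

\subsection{Concept Classes and One-Inclusion Graphs}

A \term{concept class} is a set $C\subseteq\{0,1\}^n$. It \term{shatters} a set
$I$ of coordinates if its \term{projection} $\Pi_I(C)$ is all of $\{0,1\}^I$,
and its \term{VC dimension} is the largest size of a shattered set. A class of
VC dimension $d$ is \term{$d$-maximum} if it has $\sum_{i=0}^d\binom{n}{i}$
concepts, and \term{maximal} if adding any concept raises the VC dimension.
Maximum classes are maximal.

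The \term{one-inclusion graph} of $C$ joins two concepts when they differ in
one coordinate. We write $\delta(C)$ for its minimum degree. If $C$ has VC
dimension $d$ then the graph has at most $d|C|$ edges~\citep{HLW94}. No degree
exceeds $n$, and so
\begin{equation}\label{eq:upper}
\delta(C)\;\leq\;d+\min\{d,n-d\}\enspace.
\end{equation}

A class is \term{ample} if it contains a subcube with free coordinates $I$ for
every set $I$ that it shatters. Maximum classes are ample, projections and
complements of ample classes are ample, and nonempty ample classes have
connected one-inclusion graphs~\citep{L83,BCDK06}. A \term{corner} of an ample
class is a concept lying in a unique maximal subcube. Deleting a corner leaves
an ample class~\citep{CCMW22}, and \term{corner-peeling} repeats this step. The
Pachner moves used by \citet{RR12} turn one $d$-maximum class into another by
exchanging a single concept.

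\subsection{PL Arrangements and Oriented Matroids}

All sequences below have distinct terms. We write $Se$ for the sequence $S$
followed by $e$, and $R-x$ for $R\setminus\{x\}$. A sign function on sequences
is \term{alternating} if it changes sign when two terms are exchanged.

\begin{definition}\label{def:chirotope}
A \term{uniform chirotope} of rank $r\geq 2$ on a set $E$, where $|E|\geq r$,
is an alternating map $\chi$ from sequences of length $r$ to $\{\pm1\}$ with
the following property. For every sequence $S$ of length $r-2$ there are
vectors $v_e\in\R^2$, $e\in E\setminus S$, such that
$\chi(Sef)=\sign\det(v_e,v_f)$. In rank one, any map $E\to\{\pm1\}$ is allowed.
\end{definition}

This agrees with the usual definition by the three-term Grassmann--Pl\"ucker
criterion~\citep[Theorem~3.6.2]{BLSWZ99}. A uniform chirotope defines a
\term{uniform oriented matroid}, which is represented by an arrangement of PL
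hyperspheres in general position in the $(r-1)$-sphere. The sign vectors in
$\{+,-,0\}^E$ of the faces of this arrangement are called \term{covectors}.
Those of the cells are \term{topes} and those of the vertices are
\term{cocircuits}. We write $Y\leq X$ if $X$ agrees with $Y$ wherever $Y$ is
nonzero. An element $e$ is a \term{facet} of a tope $T$ if reversing the sign
$T(e)$ gives another tope, and $T$ is \term{simplicial} if it has exactly $r$
facets.

We use the following standard facts. For the first four see
\citet[Chapters~3, 4 and~7]{BLSWZ99}, and for the last see \citet{GW94} and
\citet[Chapter~5]{BLSWZ99}.

\begin{enumerate}
\item[(F1)] Each set $R$ of size $r-1$ is the zero set of two opposite
cocircuits, namely $e\mapsto\pm\chi(Re)$, and there are no other cocircuits.
Every nonzero covector $X$ has a cocircuit $Y\leq X$. If $Y$ is a cocircuit,
then every sign vector $X\geq Y$ is a covector. In particular if $Y\leq T$ for
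a tope $T$, then each zero of $Y$ is a facet of $T$.
\item[(F2)] Each set of size $r+1$ is the support of two opposite sign vectors
$\pm Z$, called \term{circuits}. They are \term{orthogonal} to every covector
$X$: the products $Z(e)X(e)$ are all zero or include both signs.
\item[(F3)] The \term{contraction} by $S$ has chirotope $\chi(S\,\cdot)$, and
its covectors are those of $\chi$ that vanish on $S$. When $|S|=r-2$, these are
the sign vectors of linear functionals on the vectors $v_e$. The
\term{deletion} of some elements, leaving at least $r$, has the restricted
chirotope, and its topes are the restrictions of the topes of $\chi$.
\item[(F4)] Let $\chi$ be a uniform chirotope of rank $r$ on $E$. On
$E\cup\{*\}$ there is a uniform chirotope of rank $r$ that restricts to $\chi$
(an \term{extension}), and a uniform chirotope $\chi'$ of rank $r+1$ with
$\chi'(\,\cdot\,*)=\chi$ (a \term{lifting}).
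\item[(F5)] Take a uniform oriented matroid of rank $d+1$ on $n+1$ elements,
and fix an element $g$. The topes that are positive at $g$, restricted to the
other elements and read as binary vectors, form a $d$-maximum class. It is the
class of cells of a simple arrangement of $n$ PL hyperplanes in $\R^d$, with
$g$ at infinity.
\end{enumerate}

The last ingredient is Hall's example; see also \citet{CCMW22} and
\citet{GK26}.

\begin{theorem}[\citealp{H04}]\label{thm:hall}
There is a uniform oriented matroid of rank $4$ on $13$ elements, with an
element $g$ that is not a facet of any simplicial tope.
\end{theorem}

\section{Preliminaries}

\subsection{Flags}

A vertex of our arrangement may use any number of planes from one copy of
Hall's example. We therefore need each copy to come with compatible chirotopes
of all ranks. It is convenient to express the compatibility through linear
orders.

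\begin{definition}\label{def:flag}
Let $\varphi$ be an alternating map from the sequences in $E$, of all lengths,
to $\{\pm1\}$. For $S\subseteq E$ and distinct $e,f\notin S$ put
\[
e<_S f\quad\Longleftrightarrow\quad
\varphi(S)\,\varphi(Se)\,\varphi(Sf)\,\varphi(Sef)=+1\enspace.
\]
We call $\varphi$ a \term{flag} if every $<_S$ is a linear order on
$E\setminus S$. Two elements are \term{neighbors} in $<_S$ if they are
consecutive, or if one is first and the other is last.
\end{definition}

The relation does not depend on the order in which $S$ is listed, and exactly
one of $e<_Sf$ and $f<_Se$ holds. So the only requirement is transitivity.

\begin{lemma}\label{lemma:levels}
Let $\varphi$ be a flag on $E$ and let $1\leq d<|E|$. On sequences of length
$d+1$, the map $\varphi$ is the chirotope of a uniform oriented matroid
$M_d(\varphi)$. If a covector $X$ has zero set $S$ of size $d-1$, then the two
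cocircuits below $X$ have zero sets $S\cup\{e\}$ and $S\cup\{f\}$, where $e$
and $f$ are neighbors in $<_S$.
\end{lemma}

\begin{proof}
List $E\setminus S$ as $e_1<_S\dots<_Se_m$, and set
$v_{e_j}=\varphi(Se_j)\cdot(1,\,j\varphi(S))$. For $i<j$ the sign of
$\det(v_{e_i},v_{e_j})$ is $\varphi(S)\varphi(Se_i)\varphi(Se_j)$, which equals
$\varphi(Se_ie_j)$. This verifies Definition~\ref{def:chirotope}. The lines
spanned by these vectors occur in the cyclic order $e_1,\dots,e_m$, so the
second claim follows from (F3).
\end{proof}

\subsection{Counting Facets from a Vertex}

To find facets of a cell we stand at one of its vertices and walk along each
incident edge until we meet another hyperplane.

\begin{definition}
Let $\varphi$ be a flag on $E$. A set $N\subseteq E\setminus R$ \term{blocks}
$R\subseteq E$ if, for each $x\in R$, it contains a neighbor of $x$ in
$<_{R-x}$. For $1\leq d<|E|$, let $\tau_d(\varphi)$ be the least size of a set
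that blocks some $R$ with $|R|=d$.
\end{definition}

Note that $1\leq\tau_d(\varphi)\leq d$.

\begin{lemma}\label{lemma:facets}
Every tope of $M_d(\varphi)$ has at least $d+\tau_d(\varphi)$ facets.
\end{lemma}

\begin{proof}
Let $T$ be a tope and let $Y\leq T$ be a cocircuit, with zero set $R$. The $d$
elements of $R$ are facets of $T$ by (F1). For $x\in R$, let $X$ be obtained
from $Y$ by replacing the zero at $x$ with $T(x)$. Then $X$ is a covector with
zero set $R-x$, and $Y\leq X\leq T$. By Lemma~\ref{lemma:levels} the other
cocircuit below $X$ vanishes at a neighbor $e\notin R$ of $x$ in $<_{R-x}$.
This cocircuit is also below $T$, so $e$ is a facet of $T$. Hence the facets of
$T$ outside $R$ block $R$.
\end{proof}

\subsection{A Flag from Hall's Arrangement}

\begin{lemma}\label{lemma:seed}
There is a flag on a set $W$ of size $12$ such that every $B\subseteq W$ of
size three has an element $x$ that is neither first nor last in $<_{B-x}$.
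\end{lemma}

\begin{proof}
Let $\chi$ be the chirotope of Theorem~\ref{thm:hall}, on $W\cup\{g\}$. We
define the flag by giving its restriction $\varphi_k$ to sequences of each
length $k$. Let $\varphi_4$ be the restriction of $\chi$ to $W$, and let
$\varphi_3=\chi(\,\cdot\,g)$. For $k=2,1$ in turn, take an extension $\chi'$ of
$\varphi_{k+1}$ as in (F4) and put $\varphi_k=\chi'(\,\cdot\,*)$. For
$k=4,\dots,11$ in turn, take a lifting $\chi'$ of $\varphi_k$ and let
$\varphi_{k+1}$ be its restriction to $W$. Finally put $\varphi_0=+1$.

Thus for each $1\leq k\leq 11$ there is a uniform chirotope $\chi'$ on
$W\cup\{*\}$ that restricts to $\varphi_{k+1}$ and has
$\chi'(\,\cdot\,*)=\varphi_k$. Given $S\subseteq W$ of size $k-1$, choose
vectors $v_e,v_*$ for $\chi'$ as in Definition~\ref{def:chirotope}. The vectors
$u_e=\varphi(Se)v_e$ all lie in the open half-plane $\det(\,\cdot\,,v_*)>0$,
and $e<_Sf$ exactly when $\varphi(S)\det(u_e,u_f)>0$. So $<_S$ is the angular
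order in this half-plane or its reverse. For $|S|\geq11$ there is nothing to
check, and so $\varphi$ is a flag.

Suppose that $|B|=3$ and that each $x\in B$ is first or last in $<_{B-x}$. Put
$D=B\cup\{g\}$. For $x\in B$ and $S=B-x$, our assumption says that
\[
\varphi(Se)\,\varphi(Sxe)\;=\;\chi(Seg)\,\chi(Sxe)
\]
is the same for all $e\in W\setminus B$. As functions of $e$, the two factors
on the right are cocircuits of $\chi$ with zero sets $D-x$ and $D-g$. We can
therefore choose cocircuits $Y_y$ with zero set $D-y$, for $y\in D$, that all
agree on $W\setminus B$. Let $T$ take their common values on $W\setminus B$,
and let $T(y)=Y_y(y)$ for $y\in D$. Each $Y_y$ is below $T$. So by (F1), $T$ is
a tope and all four elements of $D$ are facets of $T$.

Now let $e\in W\setminus B$, and let $Z$ be the circuit on $D\cup\{e\}$ with
$Z(e)=T(e)$. The supports of $Z$ and $Y_y$ meet in $\{y,e\}$, so orthogonality
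gives $Z(y)=-T(y)$ for each $y\in D$. Reversing $T(e)$ thus gives a sign vector
equal to $-Z$ on $D\cup\{e\}$, which by (F2) is not a tope. Hence $T$ is
simplicial and has $g$ as a facet, contrary to Theorem~\ref{thm:hall}.
\end{proof}

\section{Interleaving Flags}\label{sec:interleaving}

We next describe a way to combine flags $\varphi^1,\dots,\varphi^q$ on disjoint
sets $W_1,\dots,W_q$, called \term{blocks}, into one flag on their union $E$.
Block $i$ is given \term{slots} $(i,1),\dots,(i,|W_i|)$, and we fix an
arbitrary linear order on the set of all slots. The slots of a block need not
be consecutive.

\begin{definition}
In a sequence $S$ of elements of $E$, the $k$th term belonging to $W_i$
\term{fills} slot $(i,k)$. Let $\sigma(S)$ be the sign of the permutation that
sorts the resulting sequence of slots, and let $S_i$ be the subsequence of $S$
in $W_i$. The \term{interleaving} of the flags is
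\[
\Phi(S)\;=\;\sigma(S)\prod_{i=1}^q\varphi^i(S_i)\enspace.
\]
If $S$ does not contain $W_i$, the \term{next slot} of block $i$ is
$(i,|S_i|+1)$.
\end{definition}

\begin{lemma}\label{lemma:interleaving}
The interleaving $\Phi$ is a flag. In its order $<_S$, the nonempty sets
$W_i\setminus S$ are intervals, arranged in the order of their next slots. On
$W_i\setminus S$ the order is either the order $<_{S_i}$ of $\varphi^i$ or its
reverse.
\end{lemma}

\begin{proof}
Exchange two consecutive terms of a sequence. If they lie in different blocks,
then $\sigma$ changes sign and no $S_i$ changes. If both lie in $W_i$, then the
sequence of slots is unchanged and only $\varphi^i(S_i)$ changes sign. So
$\Phi$ is alternating.

Consider the product $\Phi(S)\Phi(Se)\Phi(Sf)\Phi(Sef)$. Suppose first that $e$
and $f$ lie in different blocks, with next slots $p$ and $p'$. Every factor
coming from one of the $\varphi^i$ occurs an even number of times. In the four
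signs $\sigma$, every pair of slots is compared an even number of times, except
for the pair $(p,p')$, which is compared once. So $e<_Sf$ if and only if $p$
precedes $p'$.

Suppose instead that $e,f\in W_i$. Then $\sigma(Se)=\sigma(Sf)$, and the
product is
\[
\sigma(S)\,\sigma(Sef)\cdot
\varphi^i(S_i)\,\varphi^i(S_ie)\,\varphi^i(S_if)\,\varphi^i(S_ief)\enspace.
\]
The sign $\sigma(S)\sigma(Sef)$ does not depend on the choice of $e$ and $f$ in
$W_i\setminus S$. This gives the stated description of $<_S$, which is that of
a linear order.
\end{proof}

\begin{example}
Suppose that each block is a single element and each $\varphi^i$ is constantly
$+1$. Then $<_S$ is the order of the slots, and $M_d(\Phi)$ is the cyclic
arrangement. A set of $d$ consecutive elements is blocked by the one element
following it. This reflects the simplicial cells of that arrangement.
\end{example}

\section{Maximum Classes of Large Minimum Degree}

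We can now state our main result, which matches~\eqref{eq:upper} up to
constants.

\begin{theorem}\label{thm:main}
Let $n\geq d\geq1$ and $\gamma=\min\{d,n-d\}/756$.
\begin{enumerate}[(i)]
\item There is a uniform oriented matroid of rank $d+1$ on $n+1$ elements in
which every tope has at least $d+\gamma-11$ facets.
\item There is a $d$-maximum class $C\subseteq\{0,1\}^n$, represented by a
simple arrangement of PL hyperplanes in $\R^d$, with
$\delta(C)\geq d+\gamma-12$.
\end{enumerate}
If $n$ is sufficiently large in terms of $d$, then both statements hold with
$\gamma=d/93$.
\end{theorem}

So for large $d$, and $n$ large in terms of $d$, the very first vertex removed
by Min-Peeling can have degree more than $1.01d$. The theorem also limits any
attempt to peel or modify a maximum class in larger steps.

\begin{corollary}\label{cor:isolated}
Let $C$ and $\gamma$ be as in Theorem~\ref{thm:main}(ii), and let $k\geq0$.
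\begin{enumerate}[(i)]
\item Any labeled sample of at most $d+k$ points that is consistent with a
concept of $C$ is consistent with at least $2^{\gamma-k-12}$ concepts of $C$.
\item If $C'\subseteq\{0,1\}^n$ is a nonempty maximal or ample class of VC
dimension at most $d+k$, then either $C\subseteq C'$ or
$|C\setminus C'|\geq2^{\gamma-k-13}$.
\end{enumerate}
In particular, every other $d$-maximum class and every proper ample subclass of
$C$ omits at least $2^{\gamma-13}$ concepts of $C$.
\end{corollary}

\begin{proof}
A nonempty class of minimum degree $s$ has at least $2^s$ concepts. Indeed if
$s\geq1$, splitting the class along the coordinate of some edge gives two
nonempty classes of minimum degree at least $s-1$. The concepts of $C$
consistent with a sample of at most $d+k$ points form a class of minimum degree
at least $\delta(C)-d-k$. This proves (i).

For (ii), take $c\in C\setminus C'$. By (i) it suffices to find a set $I$ of at
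most $d+k+1$ coordinates with $c|_I\notin\Pi_I(C')$. If $C'$ is maximal, take a
largest set shattered by $C'\cup\{c\}$. If $C'$ is ample, take $I$ minimal
subject to $c|_I\notin\Pi_I(C')$. By minimality all vertices of $\{0,1\}^I$
adjacent to $c|_I$ lie in $\Pi_I(C')$. The complement of $\Pi_I(C')$ is ample
and hence connected, so it consists of $c|_I$ alone. Then $C'$ shatters a set
of size $|I|-1$, and so $|I|\leq d+k+1$.
\end{proof}

\subsection{Expanding Permutations}

For a permutation $\pi$ of $\Z_q$ and a set $U\subseteq\Z_q$, write
\[
\partial U=|(U+1)\setminus U|\enspace,\qquad
\partial_\pi U=|\pi(U)\setminus U|\enspace.
\]
If $U$ is neither empty nor all of $\Z_q$, then $\partial U$ is the number of
maximal cyclic intervals in $U$. Both quantities are unchanged when $U$ is
replaced by its complement. We need a permutation for which they cannot both be
small. The next lemma is the usual counting argument for expanders, which goes
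back to \citet{P73}; we include it to fix the constants.

\begin{lemma}\label{lemma:expander}
For every $q\geq1$ there is a permutation $\pi$ of $\Z_q$ with property (a)
below. Given $u_0$, for all sufficiently large $q$ there is one with both
properties.
\begin{enumerate}[(a)]
\item If $t\geq1$ is an integer, $\partial U\leq2t$ and $\partial_\pi U\leq3t$,
then $\min\{|U|,q-|U|\}<60t$.
\item If $|U|\leq u_0$, then $|U|\leq\partial U+\partial_\pi U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\pi$ uniformly at random. It maps $s$ given elements into a given set
of size $u$ with probability at most $(u/q)^s$.

If (a) fails, then after complementing if necessary, it fails for a set $U$ of
size $u$ with $60\leq u\leq q/2$, and with $t=\lfloor u/60\rfloor$. A set with
$\partial U\leq2t$ is determined by the first elements of its intervals and the
partial sums of their lengths. So the number of candidates of size $u$ is at
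most $(\eu q/2t)^{2t}(\eu u/2t)^{2t}$. Each of them has $\partial_\pi U\leq3t$
with probability at most $\binom{u}{3t}(u/q)^{u-3t}$. The function
$y\mapsto(\eu u/y)^y$ increases on $(0,u]$, so the probability of failure at
size $u$ is at most
\[
\Big(\frac{\eu u}{2t}\Big)^{4t}\Big(\frac{\eu u}{3t}\Big)^{3t}
\Big(\frac{u}{q}\Big)^{u-5t}
\;\leq\;(30\eu)^{u/15}\,(20\eu)^{u/20}\,2^{-11u/12}
\;\leq\;2^{-u/5}\enspace.
\]
The sum over $u\geq60$ is less than $1/2$.

Now let $q>u_0$. If (b) fails for $U$, and $\partial U=j$, then
$1\leq j\leq u_0$ and $\pi$ maps at least $j+1$ elements of $U$ into $U$. There
are at most $(qu_0)^j$ candidates for $U$, and each fails with probability at
most $2^{u_0}(u_0/q)^{j+1}$. The total tends to zero as $q\to\infty$.
\end{proof}

\subsection{Proof of Main Theorem}

Fix a permutation $\pi$ of $\Z_q$. Take blocks $W_i$, $i\in\Z_q$, each carrying
a copy of the flag of Lemma~\ref{lemma:seed}. Arrange $2q$ \term{sites} in the
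order
\[
\ell_0,\ h_0,\ \ell_1,\ h_1,\ \dots,\ \ell_{q-1},\ h_{q-1}\enspace.
\]
Place slots $1,2,3$ of block $i$ at the site $\ell_i$, and slots $4,\dots,12$
at the site $h_{\pi(i)}$. Order the slots by site, and within a site by number.
Let $\Phi_\pi$ be the resulting interleaving, a flag on a set $E$ of size
$12q$.

Given $S\subseteq E$, we say that a block \term{occupies} the site of its next
slot. So block $i$ occupies $\ell_i$ if $|S\cap W_i|\leq2$, it occupies
$h_{\pi(i)}$ if $3\leq|S\cap W_i|\leq11$, and it occupies no site if
$W_i\subseteq S$. We regard the sites as lying on a circle. By
Lemma~\ref{lemma:interleaving}, if two elements of different blocks are
neighbors in $<_S$, then each is first or last within its own block, and the
two blocks are consecutive among the occupied sites of the circle.

The following lemma is the heart of the proof. It converts a small blocking set
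into a subset of $\Z_q$ with small boundary.

\begin{lemma}\label{lemma:boundary}
Let $1\leq d<12q$ and $t=\tau_d(\Phi_\pi)$. There is a set $U\subseteq\Z_q$
with
\[
\partial U\leq2t\enspace,\qquad\partial_\pi U\leq3t\enspace,\qquad
12|U|-36t\;\leq\;d\;\leq\;12|U|+33t\enspace.
\]
\end{lemma}

\begin{proof}
Let $N$ block $R$, where $|N|=t$ and $|R|=d$. Put $a_i=|R\cap W_i|$, and let
\[
F=\{i\mid a_i=12\}\enspace,\qquad J=\{i\mid W_i\cap N\neq\emptyset\}\enspace.
\]
Then $1\leq|J|\leq t$, and $J$ is disjoint from $F$. Unless stated otherwise,
occupation refers to the set $R$. The occupied sites cut the circle into open
arcs. Call an arc \term{marked} if one of its ends is occupied by a block of
$J$. There are at most $2t$ marked arcs. Let $K$ be the set of blocks that
occupy ends of marked arcs, so that $J\subseteq K$ and $|K|\leq3t$. Define
\[
U=\{j\in\Z_q\mid h_j\text{ lies in a marked arc}\}\enspace.
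\]
Each marked arc contributes a cyclic interval, possibly empty, to $U$. Hence
$\partial U\leq2t$.

We claim that
\begin{equation}\label{eq:claim}
i\in K\ \text{ whenever }\ 0<a_i<12\enspace,\qquad\text{and}\qquad
\pi(F)\subseteq U\enspace.
\end{equation}
As $J\subseteq K$, we need only consider a block $i\notin J$ with $a_i>0$. Let
$B=R\cap W_i$. Every $x\in B$ has a neighbor in $<_{R-x}$ that belongs to $N$,
and this neighbor lies outside $W_i$. So by Lemma~\ref{lemma:interleaving},
every $x\in B$ is first or last in the order $<_{B-x}$ of the flag on $W_i$.
Lemma~\ref{lemma:seed} now shows that $a_i\neq3$.

Fix $x\in B$. Among the sites occupied with respect to $R-x$, the site of block
$i$ is consecutive with the site of a block of $J$. The other blocks occupy the
same sites for $R-x$ as for $R$. If $a_i<12$, then so does block $i$, because
$a_i\neq3$. In this case block $i$ occupies an end of a marked arc, and
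$i\in K$. If $a_i=12$, then block $i$ occupies $h_{\pi(i)}$ for $R-x$ and no
site for $R$. In this case $h_{\pi(i)}$ lies in a marked arc, and
$\pi(i)\in U$. This proves~\eqref{eq:claim}.

Next we show that $U\setminus F\subseteq K$. Let $j\in U\setminus F$. If
$a_j>0$, then $j\in K$ by~\eqref{eq:claim}. If $a_j=0$, then block $j$ occupies
$\ell_j$, which is the site just before $h_j$. So $\ell_j$ is an end of the
marked arc containing $h_j$, and again $j\in K$.

Since $\pi(F)\subseteq U$, it follows that
$\partial_\pi U\leq|U\setminus F|\leq3t$, and that $|U|-3t\leq|F|\leq|U|$.
Finally $12|F|\leq d\leq12|F|+11|K|$ by~\eqref{eq:claim}, which gives the
bounds on $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q=\lceil(n+1)/12\rceil$, and choose $\pi$ with property (a) of
Lemma~\ref{lemma:expander}. Let $t=\tau_d(\Phi_\pi)$ and let $U$ be given by
Lemma~\ref{lemma:boundary}. Then $d\leq12|U|+33t$ and
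$12q-d\leq12(q-|U|)+36t$. Therefore
\[
\min\{d,n-d\}\;\leq\;12\min\{|U|,q-|U|\}+36t\;<\;756\,t\enspace,
\]
and so $t\geq\gamma$.

If $n$ is sufficiently large, we may also require property (b) with $u_0=4d$.
Since $t\leq d$, we have $|U|\leq d/12+3t\leq4d$. Hence $|U|\leq5t$ and
$d\leq60t+33t$. So in this case $t\geq d/93$.

By Lemma~\ref{lemma:facets}, every tope of $M_d(\Phi_\pi)$ has at least
$d+\gamma$ facets. Delete $12q-n-1\leq11$ elements. By (F3), each tope of the
deletion is the restriction of a tope $T$, and every facet of $T$ that was not
deleted remains a facet. This proves (i). For (ii), apply (F5) with any
remaining element as $g$. Each facet of a tope other than $g$ gives an edge of
the one-inclusion graph at the corresponding concept.
\end{proof}

The next example shows where the copies of Hall's arrangement are needed.

\begin{example}
Let $U$ be a proper cyclic interval of $\Z_q$. Form $R$ by taking all of $W_i$
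when $i\in U$ and $\pi(i)\in U$, three elements of $W_i$ when $i\in U$ and
$\pi(i)\notin U$, and nothing else. The sites $\ell_j,h_j$ with $j\in U$ are
then all unoccupied, and removing any $x\in R$ moves its block to one of these
sites. So outside their own blocks, the elements of $R$ have neighbors in only
a bounded number of blocks, just as in the cyclic arrangement. However by
Lemma~\ref{lemma:seed}, a blocking set must meet each of the $\partial_\pi U$
blocks from which three elements were taken.
\end{example}

\begin{remark}
No deletion is needed when $12$ divides $n+1$, so the proof gives uniform
oriented matroids without simplicial topes in every rank $r\geq95$. The random
choice of $\pi$ can be avoided, at the cost of a different constant, by taking
$q$ prime, $\pi(0)=0$ and $\pi(x)=x^{-1}$ otherwise: the graphs joining $x$ to
$x\pm1$ and $x^{-1}$ form an expander family~\citep[Section~2.2]{HLW06}.
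Likewise the earlier example of \citet{RG93} can replace Hall's, with larger
blocks and a smaller constant.
\end{remark}

\section{Conclusions and Open Problems}

Theorem~\ref{thm:main} and the bound~\eqref{eq:upper} show that the largest
minimum degree of a $d$-maximum class in the $n$-cube is
$d+\Theta(\min\{d,n-d\})$, once $d$ and $n-d$ exceed an absolute constant. The
same is true among the classes of simple PL arrangements in $\R^d$. By
contrast, simple Euclidean and Hyperbolic arrangements always have a cell of
degree $d$~\citep{RR12}. We have not tried to optimize the constants, and the
gap between $1+1/93$ and $2$ remains.

\begin{question}
What is the least $c$ such that every $d$-maximum class has a vertex of degree
at most $(c+o(1))d$? Is it less than two?
\end{question}

\citet[Question~1.3]{GK26} ask for the corresponding constant for arbitrary
simple oriented matroids, where they obtain the lower bound $4/3$.

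\begin{question}
Is the best constant for uniform oriented matroids the same as for arbitrary
simple ones? Is the best constant for maximum classes the same as for ample
classes?
\end{question}

The bound of Corollary~\ref{cor:isolated} grows with $d$, but it stops growing
with $n$ once $n$ is large.

\begin{question}
Is there a fixed $d$ for which a $d$-maximum class can differ from every other
$d$-maximum class on its domain in arbitrarily many concepts?
\end{question}

\end{document}
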